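# Limits of Adaptive Data Depth via Orientation Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial median of $n$ points in $\mathbb R^d$ is the data point that lies in the most simplices spanned by the data. Baharav and Lai (2022) used multi-armed bandits to find it with $\tilde O(n^{d-(d-1)\alpha/2})$ expected operations when the gaps between depths follow a power law with parameter $\alpha<2$. We study how far this can be improved by algorithms that access the data only through orientation tests. The dimension is fixed, the data are in general position, and the power law is imposed as an upper bound on the expected number of small gaps. For $d\ge3$ and $\alpha\le (d-2)/(d-1)$, we show that the optimal expected number of tests is $\tilde\Theta(n^e)$, where
$$e=\min\Big\{d\,\frac{2-\alpha}{2+\alpha},\ d-\big(d-\tfrac12\big)\alpha\Big\}.$$
For algorithms that, like the bandit algorithm, remain correct on abstract order types, the optimal exponent is $d-(d+1)\alpha/2$ whenever $\alpha\le2-4/d$. Both lower bounds hold for all $d\ge2$ and $\alpha\le2$, and the worst case requires $\Omega(n^d)$ tests. Our upper bounds count tests and are not bounds on running time.

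**Keywords:** simplicial depth, multi-armed bandits, lower bounds, order types, query complexity

## 1. Introduction and Background

Simplicial depth (Liu, 1990) scores a point by the fraction of data simplices that contain it. A data point with the highest score is a simplicial median (Gil et al., 1992). Evaluating all $n$ scores takes $\tilde O(n^d)$ time. Baharav and Lai (2022) observed that most scores need only be estimated. They treat each point as a bandit arm, pulled by checking it against a random simplex. A point whose depth trails the median's by $\Delta$ then costs $\tilde O(\min\{\Delta^{-2},n^{d-1}\})$.

Bandit lower bounds do not show that this cost is necessary. An algorithm may choose its simplices, and all the arms are determined by one point set, so an answer about one arm can reveal much about another. Baharav and Lai left the value of such dependence open. We measure it by allowing arbitrary adaptive orientation tests.

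The rest of this section reviews earlier work. Section 2 defines the model and states the main result. Section 3 gives the lower bounds and Section 4 the algorithm. Section 5 discusses their scope, and Section 6 concludes. Proofs are in Appendix A.

### 1.1 Related Work on Data Depth

The depth of one point can be computed in $O(n\log n)$ time in the plane (Gil et al., 1992; Rousseeuw and Ruts, 1996) and in $O(n^{d-1})$ time for $d\ge3$ (Pilz et al., 2020). Aloupis et al. (2002) proved a matching lower bound in the plane. Afshani et al. (2015) gave relative approximations, and proved #P-hardness and W[1]-hardness when $d$ varies. Baharav and Lai (2022) record the conjectures that $n^{d-1}$ is optimal for one depth, and that treating the points one at a time is optimal when all depths are required. We know of no earlier gap-dependent lower bound for the simplicial median.

### 1.2 Related Work on Orientation Tests

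Erickson and Seidel (1995) showed that detecting $d+1$ points on a hyperplane requires $\Omega(n^d)$ orientation tests, also called sidedness queries. Erickson (1999) gave a corrected proof using his "weird moment curve". We borrow this curve, and the idea of a configuration with many orientations that can be changed individually.

The median needs two further ingredients. Up to $\Omega(n)$ depths must be balanced to within $O(n)$ simplices out of $\Theta(n^{d+1})$. Also, $\Omega(n)$ orientations must be changed at once, independently, without disturbing any others.

### 1.3 Sharing Information Between Arms

Our algorithm combines successive elimination (Even-Dar et al., 2006) with two known ideas. One is to infer unasked signs from a sorted sample, as in Kane et al. (2017). The other is to use control variates, studied for bandits by Verma and Hanawal (2021). Our control variate is the prediction of the halving algorithm (see Littlestone, 1988), and it is shared by all arms.

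## 2. Problem Formulation

Fix $d\ge2$ and let $n$ be large. Constants may depend on $d$, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

The *order type* $\chi$ of $n$ labelled points in general position in $\mathbb R^d$ assigns to each ordered $(d+1)$-tuple its orientation $\pm1$, or $0$ if a label repeats. A *test* reveals one value of $\chi$. Every order type has the following two properties.

1. Fix $d-1$ distinct labels $B$ and write $[yz]=\chi(B,y,z)$. For any four further labels $s,y,z,v$, the signs $[sy][zv]$, $-[sz][yv]$, $[sv][yz]$ are not all equal.
2. For distinct labels $y_0,\dots,y_{d+1}$, the signs $(-1)^j\chi(y_0,\dots,\widehat{y_j},\dots,y_{d+1})$ are not all equal. They split the labels into the two parts of their *Radon partition*.

An *abstract order type* is an alternating sign map, nonzero on distinct labels, with these two properties. These are the chirotopes of acyclic uniform oriented matroids (Björner et al., 1999). We consider two classes of inputs: point sets (pt) and abstract order types (abs).

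A point $x\notin S$ is *inside* a $(d+1)$-set $S$ if $\{x\}$ is a part of the Radon partition of $S\cup\{x\}$. By property 2, this is decided by $d+1$ tests, each involving $x$. Let $\sigma(x)$ count the sets that $x$ is inside. With closed simplices, the simplicial depth of a data point is
$$D_n(x)=\binom n{d+1}^{-1}\left(\sigma(x)+\binom{n-1}{d}\right).$$
Its *gap* is $\Delta_x=\max_yD_n(y)-D_n(x)$. When the median is unique, let $G(t)$ be the number of other points with gap at most $t$.

**Definition 1.** A random input has *$\alpha$-power-law gaps* if its median is always unique and $\mathbb E\,G(t)\le Cnt^\alpha$ for all $t>0$. Here $C$ is any fixed constant that is sufficiently large in terms of $d$.

This one-sided condition is all that the power-law bound of Baharav and Lai requires of the gaps.

An algorithm is *correct* for a class if it returns a median with probability at least $2/3$ on every input of the class. Its cost is its largest expected number of tests over random inputs of the class with $\alpha$-power-law gaps. Let $T_{\rm pt}(n,\alpha)$ and $T_{\rm abs}(n,\alpha)$ be the optimal costs of correct algorithms.

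### 2.1 Results and Contributions

**Theorem 1 (Main result).** Let $d\ge2$ and $0\le\alpha\le2$, and put
$$e_{\rm pt}=\min\Big\{d\,\frac{2-\alpha}{2+\alpha},\ d-\big(d-\tfrac12\big)\alpha\Big\},\qquad e_{\rm abs}=d-\frac{(d+1)\alpha}2 .$$
For each class $*\in\{{\rm pt},{\rm abs}\}$,
$$\Omega\big(n^{e_*}/\log^2n\big)\le T_*(n,\alpha)\le\tilde O\big(n^{e_*}+n^{2-\alpha/2}\big).$$
In particular, $T_{\rm pt}=\tilde\Theta(n^{e_{\rm pt}})$ for $\alpha\le\frac{d-2}{d-1}$, and $T_{\rm abs}=\tilde\Theta(n^{e_{\rm abs}})$ for $\alpha\le2-\frac4d$.

| Result | Inputs | Gaps | Tests |
|---|---|---|---|
| Baharav and Lai | either class | $\alpha<2$ | $\tilde O(n^{d-(d-1)\alpha/2})$ |
| Theorem 1 | abstract | $\alpha\le2-\frac4d$ | $\tilde\Theta(n^{d-(d+1)\alpha/2})$ |
| Theorem 1 | point sets, $d\ge3$ | $\alpha\le\frac2{2d-1}$ | $\tilde\Theta(n^{d(2-\alpha)/(2+\alpha)})$ |
| Theorem 1 | point sets, $d\ge3$ | $\frac2{2d-1}\le\alpha\le\frac{d-2}{d-1}$ | $\tilde\Theta(n^{d-(d-1/2)\alpha})$ |
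| Theorem 2 | point sets | worst case | $\Omega(n^d)$ |

*Table 1: Orientation tests needed to find the simplicial median.*

The bandit algorithm fits both classes, since a pull takes $d+1$ tests and an exact depth takes $\tilde O(n^{d-1})$ tests (Lemma 1). In the stated range, its bound can therefore be improved by a factor $n^\alpha$ using properties 1 and 2 alone, and by no more, up to logarithms. Any further gain must use the fact that the input comes from points. For $d=4$ and $\alpha=1/2$, the three exponents are $3.25$, $2.75$ and $2.25$.

## 3. Lower Bounds

All our lower bounds come from one construction. It has $k+1$ deep points whose depths can be preset almost exactly and then altered by hidden reversals of orientations.

**Proposition 1.** There is $c>0$ such that, for all large $n$ and $0\le k\le cn$, one can specify:

- *candidates* $x_0,\dots,x_k$ and $N\ge cn$ other labels, called *movable points*;
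- disjoint families $\mathcal C_1,\dots,\mathcal C_k$ of *critical* $(d+1)$-sets, where each critical set contains exactly one movable point and each movable point lies in exactly $N^{d-2}$ sets of each family;
- a weight $w(T)\in[n/4,n]$ for each critical set $T$.

For any offsets $b_1,\dots,b_k\in[0,n^d]$ there is then an order type $\chi$ with the following properties. Let $R$ be any collection of critical sets, and let $\chi_R$ be $\chi$ with their orientations reversed. Write $\sigma_R$ for the counts in $\chi_R$, and put $W_t=\sum_{T\in R\cap\mathcal C_t}w(T)$.

(a) $\chi_R$ is an abstract order type.

(b) If no two sets of $R$ share a movable point, then $\chi_R$ is the order type of a point set.

(c) $W_t-b_t-n<\sigma_R(x_t)-\sigma_R(x_0)\le W_t-b_t$ for $1\le t\le k$.

(d) Every non-candidate $y$ has $\sigma_R(y)\le\sigma_R(x_0)-cn^{d+1}$.

### 3.1 Worst-Case and Gap-Dependent Bounds

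Hiding five reversals gives the worst-case bound. It confirms the conjectures of Section 1.1 in the orientation model, even when only the identity of the median is required.

**Theorem 2.** For $d\ge2$, every algorithm correct for point sets makes $\Omega(n^d)$ tests in expectation on some point set. Computing the depth of one specified data point with probability $2/3$ requires $\Omega(n^{d-1})$ expected tests in the worst case.

Hiding many random reversals keeps the input hard at much larger gaps. Put
$$\varepsilon_k=n^{1/2-d}k^{-1/2}\quad\text{(point sets)},\qquad \varepsilon_k=n^{-(d+1)/2}\quad\text{(abstract order types)}.$$

**Theorem 3.** For $d\ge2$ and either class, there is $c>0$ such that the following holds for $1\le k\le cn/\log n$. There is a random input with a unique median, in which $k$ points have gaps $\Theta(\varepsilon_k\sqrt{\log2k})$ and all other non-median points have gaps at least $c$. On this input, every correct algorithm makes $\Omega(kn^{d-1}/\log2k)$ tests in expectation.

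The two scales arise as follows. Each reversal changes a depth by $\Theta(n^{-d})$. Our point sets hide about $n/k$ reversals per candidate, while our abstract order types hide about $n^{d-1}$. The depth fluctuates by the square root of that number of steps.

## 4. Proposed Algorithm

Call an orientation or a containment *settled* if it has the same value in all abstract order types consistent with the answers received. Partial sorting settles most containments.

**Lemma 1.** Let $x$ be a data point and $1\le r\le n$. With $\tilde O(nr^{d-2})$ expected tests, one can settle whether $x$ lies in $S$ for all but a fraction $\tilde O(1/r)$ of the simplices $S$. With $O(n^{d-1}\log n)$ tests, one can settle all of them.

We then sample only unsettled simplices. For point sets, we also predict each answer by a majority vote of the consistent order types, and estimate only the prediction error. The vote is wrong $O(n\log n)$ times in total across all arms.

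To state the resulting cost, let
$$\psi_{\rm abs}(z)=\min\{z^2,z^{2-4/d},n^{d-2}\},\qquad \psi_{\rm pt}(z)=\min\{z,z^{(d-2)/(d-1)},n^{d-2}\},$$
$$\Phi_{\rm abs}(k,\varepsilon)=kn\,\psi_{\rm abs}\Big(\frac1{\varepsilon\sqrt n}\Big),\qquad \Phi_{\rm pt}(k,\varepsilon)=kn\,\psi_{\rm pt}\Big(\frac1{\varepsilon\sqrt{nk}}\Big),$$
with $\Phi_*(0,\varepsilon)=0$. Both functions $\Phi_*$ are increasing and concave in $k$.

**Lemma 2.** In either class, the depths of any $k$ data points can all be estimated to within $\varepsilon\in(0,1]$, with failure probability at most $n^{-d-1}$, using $\tilde O(\Phi_*(k,\varepsilon))$ expected tests.

**Algorithm 1.** Start with all points active. For $j=1,2,\dots$:

1. Estimate the active depths to within $2^{-j}$ by Lemma 2.
2. Discard each point whose estimate is more than $2^{1-j}$ below the largest.
3. If one point remains, or $2^{2-j}\binom n{d+1}<1$, return an active point.

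There are at most $J=O(\log n)$ rounds.

### 4.1 Theoretical Guarantees

**Theorem 4.** In either class, Algorithm 1 returns a median with probability at least $1-n^{-d}$. If the median is unique, its expected number of tests is
$$\tilde O\Big(\sum_{j=1}^J\Phi_*\big(G(2^{3-j}),2^{-j}\big)\Big).$$

Let $H=\sum_x\Delta_x^{-2}$, summed over non-median points, be the usual bandit complexity. Since $G(t)\le Ht^2$ and $\Phi_{\rm pt}(k,\varepsilon)\le\sqrt{nk}/\varepsilon$, we obtain the following.

**Corollary 4.1.** On every point set with a unique median, Algorithm 1 makes $\tilde O(\sqrt{nH})$ expected tests.

## 5. Discussion

### 5.1 When Exact Computation Is Unavoidable

The bandit algorithm switches to exact computation at gaps near $n^{-(d-1)/2}$. For $d\ge3$, our results show that exact computation becomes unavoidable only at the smaller scale $\varepsilon_k$. At that scale, Theorem 3 forces the cost of $k$ exact evaluations, up to logarithms. At scale $\tau\varepsilon_k$ with $\tau\ge1$, the cost $\Phi_*$ is smaller by a factor of at least $\tau^{(d-2)/(d-1)}$ for point sets and $\tau^{2-4/d}$ for abstract order types.

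### 5.2 Scope of the Model

The lower bounds cover any adaptive choice of simplices and any sharing of answers between arms. They do not cover general arithmetic on coordinates. Unconditional bounds in restricted models have added value now that the 3SUM hypothesis, a standard source of geometric hardness, has been refuted (Alman and Vassilevska Williams, 2026; see also Fischer, 2026).

Algorithm 1 enumerates order types between tests, which takes superpolynomial time. Its role is to show that the exponents in our lower bounds are optimal in the stated ranges.

Finally, Theorem 1 concerns expected cost, as does the power-law bound of Baharav and Lai. For larger $\alpha$, our hard distribution produces a near tie only with small probability.

## 6. Concluding Remarks

We determined the optimal exponent of orientation tests under power-law gaps for $\alpha\le(d-2)/(d-1)$ on point sets, and for $\alpha\le2-4/d$ on abstract order types. Above these ranges, $\tilde O(n^{2-\alpha/2})$ tests suffice, but our bounds do not meet. This includes every $\alpha>0$ in the plane. It also remains to be seen whether our test counts can be attained as running times.

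## Appendix A. Proofs

### A.1 Proof of Proposition 1

Put $\theta=\frac12(2d+2)^{-(d+1)}$ and $N=\lfloor\theta n/(4d)\rfloor$. At most $\theta n$ points will lie on a curve, and the rest will form a *frame*. We choose, in order, the frame, a small scale $\zeta>0$, the positions of certain sliding points, and a small perturbation $\eta>0$.

**The curve.** Following Erickson (1999), let $\omega(u)=(1,u,\dots,u^{d-1},u^{d+1})$. Then
$$\det(\omega(u_0),\dots,\omega(u_d))=V(u_0,\dots,u_d)\sum_iu_i,\qquad V=\prod_{i<j}(u_j-u_i).\tag{1}$$

Choose rationally independent $h_1,\dots,h_d$, and set $h_0=-\sum_{i\ge1}h_i$. Any $d$ distinct vectors $\omega(u)$ are independent, so (1) gives $\omega(h_0)=\sum_{i\ge1}\lambda_i\omega(h_i)$ with all $\lambda_i\ne0$. Take a linear form $\Lambda$ with $\lambda_i\Lambda(\omega(h_i))=1/d$ for $i\ge1$. Identify $\mathbb R^d$ with $\{\Lambda=1\}$, and put $\gamma(u)=\omega(u)/\Lambda(\omega(u))$. The point $o=\gamma(h_0)$ is then the centroid of $\gamma(h_1),\dots,\gamma(h_d)$.

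Choose $h_2',\dots,h_d'$ close to $h_2,\dots,h_d$, so that together with $h_1,\dots,h_d$ they are rationally independent. Set $h_1'=-h_0-\sum_{i\ge2}h_i'$. By (1) and continuity, $o$ also lies in the relative interior of the convex hull of $\gamma(h_1'),\dots,\gamma(h_d')$.

Call these $2d+1$ distinct numbers *centers*. By rational independence, the only multisets of $d+1$ centers with sum zero are $\{h_0,h_1,\dots,h_d\}$ and $\{h_0,h_1',\dots,h_d'\}$. Their images span distinct hyperplanes $\Pi$ and $\Pi'$ through $o$. For each, call the side containing $\gamma(h_0-u)$, for small $u>0$, its *upper* side.

**The curve points.** The point of *level* $a$ on the *arc* at a center $h\ne h_0$ is $\gamma(h+\zeta a)$. On the arc at $h_0$ it is $\gamma(h_0-\zeta a)$. Let $L\ge3$ be an integer constant chosen below, and take $c$ small enough that $Lk\le N$. We place:

- at $h_0$, the candidates $x_t$ at levels $Lt$, for $0\le t\le k$;
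- at $h_1$, the movable points at levels $1,\dots,N$;
- at $h_i$ for $2\le i\le d$, points at levels $a+\eta(1+a^2)$, where $a$ ranges over the integers in $[1,N]$ if $i<d$, and in $[-(d-1)N,N]$ if $i=d$;
- at $h_i'$ for $2\le i\le d$, $N$ points with levels in $(0,1/d)$, such that the $N^{d-1}$ sums of one level from each of these arcs are distinct;
- at $h_1'$, $N$ *sliders*, initially at levels $N+1,\dots,2N$.

There are at most $4dN\le\theta n$ curve points, and all levels will stay in $[-2dN,2dN]$.

A *main facet* consists of one point from each arc at $h_1,\dots,h_d$. A *tuning facet* consists of one point from each arc at $h_1',\dots,h_d'$. The level of a facet is the sum of the levels of its points. We take $\eta$ small enough that it raises each main facet's level by less than $1$.

**The frame.** Take a sphere about $o$ that leaves the images of the other centers outside. Choose a direction $v$ pointing above $\Pi$ and below $\Pi'$. Take $d$ small caps on the sphere near direction $v$ and one near $-v$, such that any choice of one point per cap spans a simplex with $o$ in its interior. Divide the remaining points as evenly as possible among the caps.

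Call a set of vectors $\{\omega^{(j)}(h):h\text{ a center},\ 0\le j<m_h\}$ a *jet system*. A jet system with at most $d$ vectors is independent, by Hermite interpolation in the first $d$ coordinates. We require that any at most $d+1$ vectors consisting of a jet system and at least one frame point be independent. This is achieved by choosing the frame points one at a time, each avoiding finitely many proper affine subspaces.

For small $\zeta$, the hyperplane of a facet is close to $\Pi$ or $\Pi'$ and inherits an upper side. The *balance* of a facet is the number of data points above it minus the number below it.

**Lemma 3.** For sufficiently small $\zeta$, and all levels in $[-2dN,2dN]$, the following hold.

1. A $(d+1)$-set that is not a facet together with a point of the arc at $h_0$ has nonzero orientation. This orientation is unchanged when its curve points move along their arcs without meeting.
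2. A point of the arc at $h_0$ is above, on or below a facet according as its level is greater than, equal to or less than the facet's. In the case of equality, it lies in the relative interior of the facet, and no further data point lies on that hyperplane.
3. Main facets have balance in $[n/4,n]$, and tuning facets have balance in $[-n,-n/4]$. This remains true if curve points are deleted.
4. In general position, $\sigma(x_0)\ge2\theta n^{d+1}$, and $\sigma(y)\le\theta n^{d+1}$ for every non-candidate $y$.

*Proof.* The form $\Lambda\circ\omega$ has constant sign on each arc. For sets without frame points, part 1 follows from (1), because the sum of the parameters stays near a nonzero number. For other sets, divide the determinant by the product of the parameter differences within each arc. By divided differences, the quotient tends to a nonzero multiple of the determinant of a jet system and frame points as $\zeta\to0$. This limit is nonzero, which proves part 1.

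Part 2 follows from (1), the position of $o$, and part 1.

The frame contributes at least $\frac{d-1}{d+1}(1-\theta)n-O(1)$ to the balance of a main facet, and at most the negative of this to a tuning facet. Curve points contribute at most $\theta n$ in absolute value. This gives part 3.

The point $x_0$ lies in every simplex with one vertex per cap, and there are at least $(n/(2d+2))^{d+1}=2\theta n^{d+1}$ of these. A non-candidate lies on or outside the sphere, so any simplex it is inside has a curve point as a vertex. There are at most $\theta n\cdot n^d$ such simplices. ∎

**The crossing rule.** We use the familiar change in depth across a facet (see, for example, Pilz et al., 2020). Suppose that a candidate $x$ is level with a facet $F$, and let $y$ be another point. The affine dependence of $F\cup\{x,y\}$ gives one sign to $x$, the opposite sign to all of $F$, and zero to $y$.

Whichever orientation we assign to $F\cup\{x\}$, the point $x$ and the set $F$ lie in opposite parts of the Radon partition. Since $|F|\ge2$, only $x$ can form a part alone. It does so exactly when it is placed on the same side of $F$ as $y$. Hence *passing $x$ from below $F$ to above $F$ adds the balance of $F$, computed without $x$, to $\sigma(x)$ and changes no other count.*

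**Balancing the depths.** For fixed slider levels, Lemma 3 shows that the order type is the same for all small $\eta>0$. Assume that no tuning facet is level with a candidate.

Delete $x_{t-1}$ and $x_t$, and move a point along the arc from one position to the other. Deleting either candidate lowers the count of the other by at most $n^d$. By Lemma 3 and the crossing rule, $\sigma(x_t)-\sigma(x_{t-1})$ is therefore within $n^d$ of the total balance, after deletion, of the facets with levels between $L(t-1)$ and $Lt$.

Exactly $LN^{d-1}$ of these are main facets. Indeed, for each integer $s\in[0,N]$, every choice of $a_1,\dots,a_{d-1}\in[1,N]$ extends to exactly one available $a_d$ with $\sum a_i=s$.

We now lower the sliders in stages $t=1,\dots,k$, to achieve
$$-b_t-n<\sigma(x_t)-\sigma(x_0)\le-b_t.\tag{2}$$
At the start of stage $t$, the unused sliders are at their initial levels. All used sliders will be below level $L(t-1)$, and all but the last will be below $L(t-1)-1$. So at most $N^{d-1}$ tuning facets have levels between $L(t-1)$ and $Lt$, and
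$$(L/4-1)nN^{d-1}-n^d\le\sigma(x_t)-\sigma(x_{t-1})\le(L+1)n^d.$$
Fix the constant $L$ so that the left side is at least $2n^d$. Using (2) for $t-1$ when $t>1$, we get $0<\sigma(x_t)-\sigma(x_0)\le(L+1)n^d$.

Lower the lowest unused slider continuously toward a level in $(Lt-2,Lt-1)$ that is above all used sliders. Its $N^{d-1}$ facets pass $x_t$ one at a time, and each lowers $\sigma(x_t)$ by between $n/4$ and $n$. Continue with the next slider if necessary. Stop just after the first crossing at which $\sigma(x_t)-\sigma(x_0)\le-b_t$. Then (2) holds, and the conditions on the sliders hold for the next stage.

No facet passes $x_0,\dots,x_{t-1}$ in this stage, so their counts are unchanged. The stage uses at most $1+4(L+2)n^{d-1}/N^{d-1}=O(1)$ sliders. Thus $N$ sliders suffice when $c$ is small. Let $\chi$ be the resulting order type.

**Parts (a), (c) and (d).** Let $\mathcal D^0$ be the final configuration with $\eta=0$. Its degenerate $(d+1)$-sets are exactly the sets $F\cup\{x_t\}$ with $F$ a main facet of level $Lt$. For $t\ge1$, let these form $\mathcal C_t$, with weight the balance of $F$ in $\mathcal D^0$. By Lemma 3, the weights lie in $[n/4,n]$ and do not depend on the slider levels, hence not on the offsets. The count of main facets above shows that each movable point lies in $N^{d-2}$ sets of each $\mathcal C_t$.

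The map $\chi_R$ agrees with every nonzero orientation of $\mathcal D^0$. By Lemma 3, no two degenerate sets share $d$ points.

Consider property 1 of Section 2. The three corresponding products of determinants in $\mathcal D^0$ sum to zero, by the Grassmann–Plücker identity. Determinants from different products share $d$ points, so at most one product vanishes. Hence two products are nonzero with opposite signs, and $\chi_R$ keeps those signs.

A $(d+2)$-set contains at most one degenerate set. Property 2 is inherited from $\mathcal D^0$ if it contains none, and was checked in the crossing rule if it contains one. This proves (a).

In $\chi$, the candidate of each critical set is below its facet. Reversing $T\in\mathcal C_t$ therefore adds $w(T)$ to $\sigma(x_t)$ and changes no other count. Different reversals affect different $(d+2)$-sets, so their effects add. Now (c) follows from (2), and (d) from Lemma 3.

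**Part (b).** The degenerate sets through the movable point of level $a_1$ are distinguished by their integer vectors $(a_2,\dots,a_d)$. After perturbation, such a set has parameters
$$u_0=h_0-\zeta\sum_{i\ge1}a_i,\qquad u_1=h_1+\zeta a_1,\qquad u_i=h_i+\zeta\big(a_i+\eta(1+a_i^2)\big)\quad(i\ge2).$$
Their sum is $\zeta\eta\sum_{i\ge2}(1+a_i^2)>0$.

Write $V_0=V(h_0,\dots,h_d)$, and let $o(1)$ refer to $(\zeta,\eta)\to0$ with $n$ fixed. For $i\ge2$, identity (1) gives
$$\det\big(\omega(u_0),\omega(h_i),\omega(u_2),\dots,\omega(u_d)\big)=(u_i-h_i)\big(\kappa_iV_0+o(1)\big)$$
with a constant $\kappa_i\ne0$. This is because the parameter sum tends to $h_i-h_1\ne0$, and $\pm(u_i-h_i)$ is the only Vandermonde factor that tends to zero.

Replace the vector $\omega(u_1)$ by
$$\omega(u_1+\zeta\eta y_1)+\eta\sum_{i\ge2}\frac{y_i}{\kappa_i}\,\omega(h_i).$$
The corresponding point is obtained by dividing by the value of $\Lambda$, whose sign is unchanged for small $\eta$. By linearity, the determinant of the set becomes
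$$\zeta\eta V_0\Big(\sum_{i\ge2}(1+a_i^2)+y_1+\sum_{i\ge2}y_ia_i+o(1)\Big).$$
To reverse the set indexed by $a^*$, take $y_i=-2a_i^*$ for $i\ge2$ and $y_1=\sum_{i\ge2}\big((a_i^*)^2-1\big)-\frac12$. The bracket is then
$$\sum_{i\ge2}(a_i-a_i^*)^2-\tfrac12+o(1).$$
There are finitely many pairs $(a,a^*)$, and the error term does not involve the sliders. We may therefore choose $\zeta$ at the outset so that the error is below $1/4$ in absolute value for all small $\eta$. The bracket is then negative exactly when $a=a^*$.

Make this replacement for the movable point of each set in $R$. Each degenerate set has only one movable point, so exactly the sets of $R$ are reversed among the degenerate sets. As $\eta\to0$, the configuration tends to $\mathcal D^0$, so all other orientations are preserved for small $\eta$. ∎

### A.2 Proof of Theorem 2

Use Proposition 1 with all $b_t=1$. Then $x_0$ is the unique median of $\chi$. Each $\mathcal C_t$ contains $\lfloor N/5\rfloor N^{d-2}$ disjoint groups of five sets with distinct movable points. Reversing one group gives a point set with
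$$\sigma_R(x_t)-\sigma_R(x_0)>5n/4-1-n>0.$$

A correct algorithm returns $x_0$ with probability at least $2/3$ on $\chi$, and at most $1/3$ on the altered input. With the same random choices, the two runs agree until a member of the group is tested. So on $\chi$ the algorithm tests a member of each group with probability at least $1/3$. Summing over the groups gives $\Omega(kn^{d-1})$ expected tests.

Taking $k=\lfloor cn\rfloor$ proves the first claim. The same argument with $k=1$ proves the second, since each group changes $D_n(x_1)$. ∎

### A.3 Proof of Theorem 3

We use a change of measure, as in bandit lower bounds (Kaufmann et al., 2016). Define a law $P_0$ for $R$ as follows.

- For point sets, let $\pi=1/(4kN^{d-2})$. Each movable point independently selects at most one of its $kN^{d-2}$ critical sets, each with probability $\pi$.
- For abstract order types, let $\pi=1/4$. Each critical set is selected independently with probability $\pi$.

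Put $\mu=\pi N^{d-1}$ and $\rho=\sqrt{A\log(2k)/\mu}$, where $A$ is a large constant. For small $c$ and large $n$, we have $\rho\le1$. Define $P_t$ in the same way as $P_0$, except that sets of $\mathcal C_t$ have probability $(1+\rho)\pi$.

Let $m_t=\mathbb E_0W_t\in[\mu n/4,\mu n]$, and use the offsets $b_t=(1+\rho/2)m_t\le n^d$. By Proposition 1, all resulting inputs belong to the required class.

**The gaps.** Under each law, $W_s/n$ is a sum of independent $[0,1]$ variables, with mean in $[\mu/4,2\mu]$. Call $R$ *typical* for the law if every $W_s$ is within $\rho m_s/4$ of its mean. By Chernoff's bound, this fails with probability at most $2k\exp(-\Omega(\rho^2\mu))\le0.01$ for large $A$. Also, $\rho m_s/4\ge\rho^2\mu n/16>n$.

If $R$ is typical for $P_0$, then for every $t\ge1$,
$$\rho m_t/4\le\sigma_R(x_0)-\sigma_R(x_t)\le3\rho m_t/4+n.$$
So $x_0$ is the unique median, and the other candidates have gaps $\Theta(\rho\mu n^{-d})=\Theta(\varepsilon_k\sqrt{\log2k})$. The remaining gaps are bounded below by Proposition 1(d). Our random input is $P_0$ conditioned on being typical.

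If $R$ is typical for $P_t$, then $\sigma_R(x_t)-\sigma_R(x_0)>\rho m_t/4-n>0$, so $x_0$ is not a median.

**The information required.** Let $Q$ be the expected number of tests of a correct algorithm on our input. Abort it if it attempts more than $100Q$ tests. It then returns $x_0$ with probability at least $0.99(2/3-0.01)$ under $P_0$, and at most $1/3+0.01$ under $P_t$. These differ by at least $0.3$. Let $\mathrm{KL}_t$ be the divergence of the transcript law under $P_0$ from that under $P_t$. Pinsker's inequality gives $\mathrm{KL}_t\ge0.18$.

**The information per test.** Only the first test of a critical set can be informative. Given the history, let $p_0$ and $p_t$ be the probabilities that it finds a reversal. Let $I_t$ indicate that the tested set is in $\mathcal C_t$. In the abstract case, $p_0=\pi$ and $p_t=(1+\rho I_t)\pi$.

For point sets, the answer is already known if the selection of the movable point has been found. Otherwise, suppose that $j$ of its sets have been excluded, $j_t\le N^{d-2}$ of them in $\mathcal C_t$. Then
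$$p_0=\frac{\pi}{1-j\pi},\qquad p_t=\frac{(1+\rho I_t)\pi}{1-j\pi-j_t\rho\pi}.$$
Here $j\pi\le1/4$ and $j_t\pi\le1/(4k)$, and the point selects nothing with probability at least $1/2$.

In both cases, therefore,
$$p_0\le4\pi/3,\qquad p_t\le1/2,\qquad 0\le p_t/p_0-1\le\rho(I_t+1/k).$$
The divergence contributed by the test is at most
$$\frac{(p_t-p_0)^2}{p_t(1-p_t)}\le2p_0\rho^2(I_t+1/k)^2.$$
Since $\sum_t(I_t+1/k)^2\le4$, these contributions sum over $t$ to at most $11\pi\rho^2$. The chain rule gives
$$0.18k\le\sum_t\mathrm{KL}_t\le1100\,Q\pi\rho^2=1100\,QA\log(2k)/N^{d-1},$$
which is the claimed bound. ∎

### A.4 Proof of Lemma 1

Let $B$ consist of $d-2$ distinct points other than $x$, and write $[yz]=\chi(x,B,y,z)$. Fix a further point $s$. On the remaining points, define $y\prec z$ by $[sy][sz][yz]=1$. Property 1 of Section 2 excludes cycles of length three, so $\prec$ is a total order.

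Sorting by $\prec$ takes $O(n\log n)$ tests and settles every $[yz]$. Doing so for every $B$ proves the second claim.

For the first claim, we may assume that $r$ is an integer with $r\ge2d$. Draw data points $s_1,\dots,s_r$ independently and uniformly, and sort for every $B$ in this sample. This takes $O(nr^{d-2}\log n)$ tests.

Let $y_1,\dots,y_d$ be fresh independent uniform data points. Let $p_j$ be the probability that
$$\chi(x,y_1,\dots,y_j,s_1,\dots,s_{d-j})$$
is unsettled. Tuples with a repeated label are settled, and $p_0=p_1=p_2=0$. By symmetry, any $d-j$ distinct sample indices give the same probability. We claim that, for $3\le j\le d$,
$$p_j=O\big((p_{j-1}+p_{j-2}+1/r)\log n\big).\tag{3}$$

Take $B=(y_1,\dots,y_{j-2},s_1,\dots,s_{d-j})$, $s=s_d$, $y=y_{j-1}$ and $z=y_j$. Except with probability $2p_{j-1}+O(1/n)$, the points $x,B,s,y,z$ are distinct and both $[sy]$ and $[sz]$ are settled. We bound the probability that this happens and $[yz]$ is unsettled.

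Let $X_y$ count the indices $i>d$ for which $[ys_i]$ or $[ss_i]$ is unsettled, and define $X_z$ likewise. Each has unconditional expectation at most $r(p_{j-1}+p_{j-2})$. Let $g$ count the indices $i>d$ for which $s_i$ lies strictly between $y$ and $z$ in the true order $\prec$. If $g>X_y+X_z$, then transitivity through one such $s_i$ settles $[yz]$. So an unsettled $[yz]$ requires $g\le2X_y$ or $g\le2X_z$.

Put $\ell=\lceil4n\ln n/r\rceil$. The order $\prec$ does not depend on the $s_i$ with $i>d$. Hence every run of $\ell$ consecutive points contains one of them, except with probability $ne^{-\ell(r-d)/n}\le1/n$.

When every run is hit, for each $y$ at most $2(2X_y+1)\ell$ points $z$ have $g\le2X_y$. The point $z$ is independent of $B$, $y$ and the sample, so this case has probability at most $2(2\mathbb EX_y+1)\ell/n$. The case $g\le2X_z$ is symmetric. This proves (3).

It follows that $p_d=O(r^{-1}\log^{d-2}n)$. A containment depends on $d+1$ orientations through $x$, so the expected fraction of unsettled simplices is $O(p_d)$. This fraction can be computed without tests. We repeat with fresh samples until it is at most twice the bound on its expectation. By Markov's inequality, the expected number of attempts is at most two. ∎

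### A.5 Proof of Lemma 2

Put $\delta=n^{-d-1}$ and $\lambda=\ln(4k/\delta)$. Suppose that each of the $k$ points $x$ has a set $U_x$ of unsettled simplices, forming a fraction at most $f$ of all simplices. We can have $f=1$ at no cost, or $f=\tilde O(1/r)$ at total expected cost $\tilde O(knr^{d-2})$ by Lemma 1.

Fix these sets, and let $Y(S)$ indicate that $x$ lies in $S$. It suffices to estimate the mean $\bar Y$ of $Y$ over each nonempty $U_x$ to within $\varepsilon/f$.

**Abstract order types.** By Hoeffding's inequality, $\lceil\lambda f^2/\varepsilon^2\rceil$ uniform samples per point suffice. Let $z=1/(\varepsilon\sqrt n)$.

- If $z\le1$, use $f=1$.
- If $1<z\le n^{d/2}$, use $r=z^{2/d}$. The cost is $\tilde O(kn(r^{d-2}+z^2/r^2))=\tilde O(knz^{2-4/d})$.
- If $z>n^{d/2}$, settle every simplex.

In each case the cost is $\tilde O(\Phi_{\rm abs}(k,\varepsilon))$.

**Point sets.** There are at most $2^K$ order types of $n$ labelled points in general position in $\mathbb R^d$, where $K=O(n\log n)$ (Goodman and Pollack, 1986). Maintain the set of those consistent with all answers so far.

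A *pull* of $x$ proceeds as follows. For every $S\in U_x$, let $g(S)\in\{0,1\}$ be the majority value of $Y(S)$ among the consistent order types. Let $\bar g$ be the mean of $g$ over $U_x$. Draw $S$ uniformly from $U_x$, test it, and record $\bar g+Y(S)-g(S)$.

Call the pull a *mistake* if $Y(S)\ne g(S)$. A mistake removes at least half of the consistent order types. There are therefore at most $K$ mistakes over all points.

Put $m=K/k+4\lambda$ and $q=\lceil2f\sqrt{\lambda m}/\varepsilon\rceil$. For each point, run blocks of $q$ pulls until a block has at most $m$ mistakes, and return the average of that block's records. Fewer than $k$ blocks can be rejected, so there are at most $2k$ blocks.

To bound the error, let $\xi_i=Y(S)-g(S)$ at the $i$th pull of a block. Its conditional mean given the past is $\bar\xi_i=\bar Y-\bar g$, so the record differs from $\bar Y$ by $\xi_i-\bar\xi_i$.

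We use a standard exponential supermartingale (compare Fan et al., 2015). Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, every $|\tau|\le1/2$ satisfies
$$\mathbb E\big[e^{\tau(\xi_i-\bar\xi_i)-\tau^2\xi_i^2}\mid\text{past}\big]\le(1+\tau\bar\xi_i)e^{-\tau\bar\xi_i}\le1.$$
The number of mistakes in the block is $\sum\xi_i^2$. Taking $\tau=\pm\sqrt{\lambda/m}$ and applying Markov's inequality gives, conditionally on the history before the block,
$$\Pr\Big(\sum\xi_i^2\le m\ \text{ and }\ \Big|\sum(\xi_i-\bar\xi_i)\Big|>2\sqrt{\lambda m}\Big)\le2e^{-\lambda}.$$
By a union bound over $2k$ blocks, all accepted averages are within $\varepsilon/f$ of their targets with probability at least $1-\delta$.

The number of pulls is at most $2kq=\tilde O(k+f\sqrt{nk}/\varepsilon)$. Let $z=1/(\varepsilon\sqrt{nk})$.

- If $z\le1$, use $f=1$.
- If $1<z\le n^{d-1}$, use $r=z^{1/(d-1)}$. The cost is $\tilde O(kn(r^{d-2}+z/r))=\tilde O(knz^{(d-2)/(d-1)})$.
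- If $z>n^{d-1}$, settle every simplex.

In each case the cost is $\tilde O(\Phi_{\rm pt}(k,\varepsilon))$. ∎

### A.6 Proof of Theorem 4

All estimates are accurate except with probability $Jn^{-d-1}\le n^{-d}$. While they are accurate, no median is discarded, and every survivor of round $j$ has gap at most $2^{2-j}$. Positive gaps are at least $\binom n{d+1}^{-1}$, so the returned point is a median.

Suppose that the median is unique and all estimates before round $j$ were accurate. Put $G=G(2^{3-j})$. The round takes place only if $G\ge1$, and it has at most $G+1\le2G$ active points. Its conditional expected cost is thus $\tilde O(\Phi_*(G,2^{-j}))$.

After any other history, the expected cost of a round is $\tilde O(n^d)$. These histories contribute $\tilde O(1)$ in total, which is absorbed by the term $j=1$. ∎

### A.7 Proof of Theorem 1

**Lower bounds.** Let $k^*>0$ be the real solution of $k=n\varepsilon_k^\alpha$. Then $k^*\le n$, and
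$$k^*n^{d-1}=n^{d(2-\alpha)/(2+\alpha)}\ \text{ for point sets},\qquad k^*n^{d-1}=n^{e_{\rm abs}}\ \text{ for abstract order types}.$$

If $k^*\ge1$, use Theorem 3 with $k=\lfloor\min\{k^*,cn/\log n\}\rfloor$. Then $k\le n\varepsilon_k^\alpha$, and the expected cost is $\Omega(k^*n^{d-1}/\log^2n)$.

If $k^*<1$, then $n\varepsilon_1^\alpha<1$. With probability $n\varepsilon_1^\alpha$, use Theorem 3 with $k=1$. Otherwise use the point set of Proposition 1 whose only candidate is $x_0$. The expected cost is $\Omega(n^d\varepsilon_1^\alpha)$. This is $\Omega(n^{d-(d-1/2)\alpha})$ for point sets and $\Omega(n^{e_{\rm abs}})$ for abstract order types.

In both cases there is a constant $c'\in(0,1)$ such that $G(t)=0$ for $t<c'\varepsilon_k$, and $\mathbb EG(t)\le n\varepsilon_k^\alpha$ for $t<c'$. Since always $G(t)\le n$, Definition 1 holds whenever $C\ge(c')^{-2}$.

**Upper bounds.** By Theorem 4, it suffices to bound $\mathbb E\Phi_*(G,\varepsilon)$ for each $\varepsilon\le1$, where $G=G(8\varepsilon)$ has mean $O(n\varepsilon^\alpha)$. As $G$ is an integer, concavity gives $\Phi_*(G,\varepsilon)\le G\,\Phi_*(1,\varepsilon)$. With $z=1/(\varepsilon\sqrt n)$, this yields
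$$\mathbb E\Phi_*(G,\varepsilon)=O\big(n^{2-\alpha/2}z^{-\alpha}\psi_*(z)\big).\tag{4}$$

The function $z^{-\alpha}\psi_{\rm abs}(z)$ is piecewise a power of $z$ and is maximized at $z=1$ or $z=n^{d/2}$. This gives $O(n^{2-\alpha/2}+n^{e_{\rm abs}})$.

For point sets with $z\ge1$, the bound (4) is maximized at $z=1$ or $z=n^{d-1}$. For $z<1$, Jensen's inequality gives
$$\mathbb E\Phi_{\rm pt}(G,\varepsilon)\le\sqrt{n\,\mathbb EG}/\varepsilon=O(n^{3/2-\alpha/4})=O(n^{2-\alpha/2}).$$
So for all $\varepsilon$,
$$\mathbb E\Phi_{\rm pt}(G,\varepsilon)=O\big(n^{2-\alpha/2}+n^{d-(d-1/2)\alpha}\big).\tag{5}$$

For a second bound, put $a=2\alpha/(2+\alpha)\in[\alpha/2,1]$ and $v=1/(n\varepsilon^{1+\alpha/2})$. By Jensen's inequality,
$$\mathbb E\Phi_{\rm pt}(G,\varepsilon)=O\big(\Phi_{\rm pt}(n\varepsilon^\alpha,\varepsilon)\big)=O\big(n^{2-a}v^{-a}\psi_{\rm pt}(v)\big).$$
This is maximized at $v=1$ or $v=n^{d-1}$, so
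$$\mathbb E\Phi_{\rm pt}(G,\varepsilon)=O\big(n^{2-\alpha/2}+n^{d(2-\alpha)/(2+\alpha)}\big).\tag{6}$$
The smaller of (5) and (6) is the claimed bound.

**The tight ranges.** We have $e_{\rm abs}\ge2-\alpha/2$ exactly when $\alpha\le2-4/d$. The second expression in $e_{\rm pt}$ is at least $2-\alpha/2$ exactly when $\alpha\le(d-2)/(d-1)$. The first expression is the smaller one only when $\alpha\le2/(2d-1)$, and there it is at least $d-1$, which is at least $2$ for $d\ge3$. For $d=2$, both ranges reduce to $\alpha=0$, where all the exponents equal $2$. ∎
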